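\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Dir}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\avg}[1]{\langle #1\rangle_M}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Taming without Bias: Linear-Rate Sampling under a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sampling from $\pi\propto e^{-u}$ on $\R^d$ with access to $\nabla u$
only, when $u$ is not convex and $\nabla u$ may grow superlinearly. Lytras and
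Mertikopoulos reach accuracy $\eps$ in Kullback--Leibler (KL) divergence with
$\tilde O(\eps^{-3})$ gradient evaluations. They assume a Poincar\'e inequality,
polynomial Lipschitz continuity of $\nabla u$, weak dissipativity, weak convexity
and bounds on higher derivatives. Later work attains $\tilde O(\eps^{-1/2})$ under
a log-Sobolev inequality. We construct a tamed sampler with no bias and prove
that, under the first two assumptions alone, $O(\log(1/\eps))$ evaluations suffice
in expectation, with an explicit polynomial prefactor. The underlying theorem
allows discontinuous gradients and exponential growth. From a warm start, its cost
is governed by the average of the local smoothness under $\pi$. A second scheme
carries the dimension dependence of any sampler for well-conditioned log-concave
targets over to the polynomially Lipschitz setting.
\end{abstract}

\maketitle

\section{Introduction}

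Many tasks in statistics and machine learning call for samples from a Gibbs
measure $\pi\propto e^{-u}$ on $\R^d$ when only the gradient $h=\nabla u$ can be
evaluated. The usual starting point is the Langevin diffusion
\begin{equation}\tag{LSDE}
dX_t=-h(X_t)\,dt+\sqrt2\,dB_t,
\end{equation}
which preserves $\pi$, and its Euler discretization with step $\lambda$ and
standard Gaussian noise,
\begin{equation}\label{ULA}\tag{ULA}
\theta_{n+1}=\theta_n-\lambda h(\theta_n)+\sqrt{2\lambda}\,\xi_{n+1}.
\end{equation}
For globally Lipschitz $h$, a log-Sobolev inequality (LSI) or a Poincar\'e
inequality (PI) yields polynomial guarantees for \eqref{ULA} \cite{VW,CELSZ}. For
superlinear $h$ the Euler scheme can blow up \cite{HJK11}. \emph{Taming} repairs
this by substituting a drift of at most linear growth which tends to $h$ as
$\lambda\to0$ \cite{HJK12,BDMS}.

Tamed samplers were analyzed under LSI by Lytras and Sabanis \cite{LS}, and under
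PI by Lytras and Mertikopoulos \cite{LM}. The main theorem of \cite{LM} gives KL
accuracy $\eps$ in $\tilde O(\eps^{-3})$ steps. Besides PI and polynomial
Lipschitz continuity, it requires weak dissipativity, polynomial growth of higher
derivatives, and weak convexity (WC), meaning that $\nabla^2u$ is bounded below. A
regularized scheme in the same paper avoids WC, with an exponent of $1/\eps$ that
remains above one. Under LSI, the exponent was then lowered to nearly $1/2$ by
Lytras, Sabanis and Zhang \cite{LSZ}, and to $1/2$ by Lytras and Ntousis
\cite{LN}. A tamed subgradient scheme is studied in \cite{LMS}.

\para{Contributions in the context of related work}
These complexities are all powers of $1/\eps$, although the diffusion converges
exponentially fast under PI. This suggests a question:
\begin{center}\itshape
Can a gradient-only sampler keep the convergence rate of the diffusion\\
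without global smoothness, convexity or dissipativity?
\end{center}
We show that it can.
\begin{enumerate}
\item We construct a tamed jump process that is exactly reversible for $\pi$ and
uses at most three gradients per step on average. Its spectral gap is at least one
fifth of that of the diffusion, in every dimension (Theorem~\ref{thm:main}).
\item This replaces $\tilde O(\eps^{-3})$ in \cite[Theorem~1]{LM} by
$O(\log(1/\eps))$. It also removes weak convexity, dissipativity and the
conditions on higher derivatives (Corollary~\ref{cor:poly}).
\item We reduce the problem to well-conditioned log-concave sampling
(Theorem~\ref{thm:dim}). Under the hypotheses of \cite{LN}, this improves the
bound of that paper in both $d$ and $\eps$.
\end{enumerate}
Table~\ref{tab} summarizes the comparison. The oracle is that of \cite{LM} but the
algorithm is new, as it has to be for a logarithmic rate
(Section~\ref{sec:limits}).

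\begin{table}[t]\small\centering
\begin{tabular}{lccc}\toprule
&\textsc{Geometry}&\textsc{Dissipativity}&\textsc{Gradients for KL $\le\eps$}\\
\midrule
Lytras--Sabanis \cite{LS}&LSI&$a=2$&$\tilde O(\eps^{-1})$\\
Lytras--Mertikopoulos \cite{LM}&PI + WC&$a\ge1$&$\tilde O(\eps^{-3})$\\
Lytras--Sabanis--Zhang \cite{LSZ}&LSI&$a=2$&$\tilde O(\eps^{-1/2-\gamma})$, any $\gamma>0$\\
Lytras--Ntousis \cite{LN}&LSI + WC&$a=2$&$\tilde O(\eps^{-1/2})$\\
This paper (expected cost)&PI&none&$O(\log(1/\eps))$\\
This paper (fixed budget)&PI&none&$\operatorname{polylog}(1/\eps)$\\
\bottomrule\end{tabular}\medskip
\caption{Guarantees for polynomially Lipschitz gradients; $a$ is the exponent in
\eqref{WD}.}\label{tab}
\end{table}

Several ingredients are borrowed. At a fixed scale, our step is a proximal sampler
in the sense of Lee, Shen and Tian \cite{LST}. That sampler was analyzed under PI
in \cite{CCSW}, and with non-Gaussian noise in \cite{HMBE}. Our acceptance test is
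the first-order rejection sampling of Chen, Chewi, Daskalakis and Rakhlin
\cite{CCDR}, which descends from exact simulation of diffusions \cite{BR}.
State-dependent time steps appear in \cite{BV,FG}, and a coordinatewise saturated
response to the gradient appears in \cite{LZ}. Transfers of Poincar\'e
inequalities from diffusions to Markov chains are studied in \cite{Transfer},
where a Cram\'er--Rao argument is also used. What we add is a way to run
infinitely many step sizes in one reversible process, and a proof that this loses
only a universal factor in the spectral gap.

The gradient-only samplers of \cite{CCDR,CCLZ} have polylogarithmic cost when $h$
is globally Lipschitz or, in \cite{CCDR}, globally H\"older. One may try to
localize them to a ball holding all but $\eps$ of the mass. The cost then involves
the worst smoothness on a ball that grows with $1/\eps$, and
Theorem~\ref{thm:main} has no such factor. Metropolis chains for steep potentials
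are analyzed in \cite{BH,Power}; they use values of $u$.

\section{Setup and standing assumptions}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
$B_R$ for the centered ball of radius $R$. For a probability measure $\nu=f\pi$,
let
\[
H_\pi(\nu)=\int f\log f\,d\pi,\qquad \chi^2_\pi(\nu)=\Var_\pi f,\qquad
\mathsf R_q(\nu)=\frac1{q-1}\log\int f^q\,d\pi,
\]
and $\TV(\nu,\pi)=\int(f-1)_+\,d\pi$. The quadratic Wasserstein distance is $W_2$.
For $M\ge1$ and $F\ge0$ we put
\[
\avg F=\sup\Big\{\int F\,d\nu:\ \nu\text{ a probability measure},\ \nu\le M\pi\Big\}.
\]
Thus $\int F\,d\pi\le\avg F\le M\int F\,d\pi$. Constants $C$ are universal and
constants $C_l$ depend only on $l$; both may change from line to line.

\subsection{Standing assumptions}
Throughout, $u$ is locally Lipschitz, $e^{-u}$ is integrable, and $h$ is a Borel
map equal to $\nabla u$ almost everywhere.

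\begin{assumption}\label{as:r}
We are given a $1$-Lipschitz function $r\colon\R^d\to(0,\infty)$, the
\emph{regularity radius}, such that $\int r^{-2}\,d\pi<\infty$ and
\begin{equation}\label{R}\tag{R}
|h(x)-h(y)|\le1/r(y)\qquad\text{whenever }|x-y|\le r(y).
\end{equation}
\end{assumption}

\begin{assumption}\label{as:PI}
We are given $\alpha>0$ such that, for all bounded locally Lipschitz $g$,
\begin{equation}\label{PI}\tag{PI}
\alpha\Var_\pi g\le\int|\nabla g|^2\,d\pi .
\end{equation}
\end{assumption}

Here $\alpha$ is the constant $C_{\mathrm{PI}}$ of \cite{LM}. By a cutoff
argument, it is enough to check \eqref{PI} on compactly supported $g$.

One should read $r^{-2}$ as a local smoothness constant. Suppose that
$|h(x)-h(y)|\le L(1+|x|+|y|)^l|x-y|^\beta$ for $|x-y|\le1$, where $L\ge1$,
$l\ge0$ and $\beta\in[0,1]$. Then \eqref{R} holds with
\begin{equation}\label{eq:rpoly}
r(y)=\big[L(2+2|y|)^l\big]^{-1/(1+\beta)}\le1 .
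\end{equation}
This function is $1$-Lipschitz because $p2^{-p}\le1$ for $p\ge0$. Moreover
$r^{-2}$ is integrable, because \eqref{PI} gives exponential tails
(Lemma~\ref{lem:tails}). The case $\beta=0$ covers every gradient of polynomial
growth, continuous or not. The case $\beta=1$ covers the polynomial Lipschitz
condition of \cite{LM},
\begin{equation}\label{PLC}\tag{PLC}
|h(x)-h(y)|\le L(1+|x|+|y|)^l|x-y|\qquad(x,y\in\R^d).
\end{equation}
Whenever \eqref{PLC} is assumed, we increase $L$ and decrease $\alpha$ so that
$L\ge\max\{1,|h(0)|\}$ and $\alpha\le1$, and we fix
$m\ge\max\{1,\int|x|\,d\pi\}$. In particular,
\begin{equation}\label{eq:growth}
|h(x)|\le L(1+|x|)^{l+1}.
\end{equation}
We use the weak dissipativity condition of \cite{LM} only to compare bounds. It
asks for $a\ge1$ and $A,b>0$ such that
\begin{equation}\label{WD}\tag{WD}
\langle h(x),x\rangle\ge A|x|^a-b\qquad(x\in\R^d).
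\end{equation}

\subsection{The limits of Euler schemes and of truncation}\label{sec:limits}
For $u(x)=x^2/2$ on $\R$, with $A=1$ and $a=2$, the scheme of
\cite[Theorem~1]{LM} coincides with \eqref{ULA}. Start it from $\mathcal N(1,1)$,
with $\lambda<1$. Its $n$-th iterate is Gaussian with mean $(1-\lambda)^n$ and
variance $1+\frac{\lambda}{2-\lambda}(1-(1-\lambda)^{2n})$. A small KL error
$\eps$ forces $(1-\lambda)^{2n}\le2\eps$, then $\lambda=O(\sqrt\eps)$, and hence
$n=\Omega(\eps^{-1/2})$. No analysis of that scheme can give a logarithmic rate.

Next consider $u(x)=3|x|+\sin(e^x)$ on $\R$. This is a bounded perturbation of the
Laplace potential, so \eqref{PI} holds. The conditions \eqref{PLC}, \eqref{WD} and
WC all fail. Any interval of mass $1-\eps$ contains points where $|u''|$ is at
least of order $\eps^{-2/3}$, so truncation produces a smoothness constant that is
a power of $1/\eps$. On the other hand $|h(x)|\le4e^{|x|}$, so
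Assumption~\ref{as:r} holds with $r(x)=e^{-|x|}/10$. The law
$\rho_0\propto e^{-3|x|}$ satisfies $\rho_0\le e^2\pi$. Theorem~\ref{thm:main}
therefore samples this target at expected cost $O(\log(1/\eps))$.

\section{Tamed schemes and main results}

\subsection{The multiscale template}\label{sec:template}
Let $r>0$ be $1$-Lipschitz. A \emph{scale} is a number $s\in2^{\mathbb Z}$. Define
\[
D(x)=\{s:\ 2s\le r(x)\le18s\},\qquad Y_s=\{y:\ 3s\le r(y)\le17s\}.
\]
Each $D(x)$ has three or four elements. For every
$s\in\mathcal S=\bigcup_xD(x)$, choose an even $C^1$ probability density $k_s$
vanishing outside $B_s$, and a rate $j_s$, such that
\begin{equation}\label{F}\tag{F}
j_s\ge\max\{\alpha,s^{-2}\},\qquad
\int_{\{k_s>0\}}\frac{\langle\nabla k_s,v\rangle^2}{k_s}\le j_s|v|^2
\quad(v\in\R^d).
\end{equation}
Set
\[
\Lambda(x)=\sum_{s\in D(x)}j_s,\qquad
\mu_{s,y}(dx)\propto e^{-u(x)}k_s(x-y)\,dx .
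\]
Given a horizon $T$, start from $\theta_0\sim\rho_0$ and $\tau_0=0$, and iterate
as follows.
\begin{enumerate}
\item \emph{Clock.} Put $\tau_{n+1}=\tau_n+E_n/\Lambda(\theta_n)$, where $E_n$ is
a fresh standard exponential variable. If $\tau_{n+1}>T$, return $\theta_n$.
\item \emph{Forward step.} Pick $s\in D(\theta_n)$ with probability
$j_s/\Lambda(\theta_n)$. Put $y=\theta_n+\xi$ with $\xi\sim k_s$.
\item \emph{Backward step.} If $y\in Y_s$, draw $\theta_{n+1}\sim\mu_{s,y}$.
Otherwise put $\theta_{n+1}=\theta_n$.
\end{enumerate}
We write $\rho_T$ for the law of the output.

\subsection{Taming without bias}
Let $r$ be the regularity radius, let $k(t)=\frac{15}{16}(1-t^2)_+^2$, and choose
\begin{equation}\label{eq:noise}
k_s(z)=\prod_{i=1}^d\frac1\sigma k\Big(\frac{z_i}\sigma\Big),\qquad
\sigma=\frac s{\sqrt d},\qquad j_s=\alpha+\frac{10d}{s^2}.
\end{equation}
To perform the backward step, evaluate $h(y)$ and repeat the following trial until
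it accepts.
\begin{enumerate}
\item[(a)] Draw independent $z_1,\dots,z_d$ with densities proportional to
$k(z_i/\sigma)e^{-h_i(y)z_i}$.
\item[(b)] Draw $J\sim\mathrm{Poisson}(1)$ and independent uniform
$U_1,\dots,U_J\in[0,1]$. Accept $\theta_{n+1}=y+z$ with probability
\[
\prod_{i=1}^J\Big(\frac23-\langle h(y+U_iz)-h(y),z\rangle\Big).
\]
\end{enumerate}
We call this the \emph{multiscale tamed proximal sampler} (ms-TPS).

The taming takes place in (a). Let $\psi(c)=\frac d{dc}\log\int e^{ct}k(t)\,dt$,
so that $|\psi|<1$ and $\psi(c)=c/7+O(c^3)$. With $\lambda=\sigma^2/7$, the mean
of $z_i$ is $-\lambda h_{\lambda,i}(y)$, where
$h_{\lambda,i}=\frac7\sigma\psi(\sigma h_i)$. This drift is bounded by
$\sqrt{7/\lambda}$ and tends to $h_i$ as $\lambda\to0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:r} and~\ref{as:PI} hold, and let $\rho_0\le M\pi$. Then
ms-TPS satisfies
\[
H_\pi(\rho_T)\le\chi^2_\pi(\rho_T)\le e^{-2\alpha T/5}\chi^2_\pi(\rho_0),
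\]
and its expected number of gradient evaluations is at most
$CT(\alpha+d\avg{r^{-2}})$. In particular, for $\eps\in(0,1)$, the horizon
$T=\frac5{2\alpha}\log(M/\eps)$ gives $H_\pi(\rho_T)\le\eps$ with at most
\[
C\Big(1+\frac d\alpha\avg{r^{-2}}\Big)\log\frac M\eps
\]
evaluations in expectation. The same output satisfies
\[
\TV(\rho_T,\pi)\le\frac{\sqrt\eps}2,\qquad
W_2^2(\rho_T,\pi)\le\frac{5d}\alpha\sqrt\eps,\qquad
\mathsf R_q(\rho_T)\le\frac q2M^{q-2}\eps\quad(q\ge2).
\]
\end{theorem}

The cost is thus logarithmic in the accuracy for each of these distances. For
$M=O(1)$ it depends on the regularity of $u$ only through $\int r^{-2}\,d\pi$. The
next result starts from an explicit law and is our improvement of
\cite[Theorem~1]{LM}.

\begin{corollary}\label{cor:poly}
Assume \eqref{PI} and \eqref{PLC}, and let $\eps\in(0,1)$. Run ms-TPS with the
radius \eqref{eq:rpoly} for $\beta=1$, from the uniform law $\rho_0$ on the
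centered ball of radius $1/(2^{l+1}L)$. Let $\Delta\ge u(0)-\min_{B_{2m}}u$, for
instance $\Delta=L(1+2m)^{l+2}$, and put
\[
K=2+\Delta+d\log(2^{l+2}Lm).
\]
Then $\rho_0\le e^K\pi$, and the following hold.
\begin{enumerate}
\item[(i)] KL accuracy $\eps$ is reached with an expected number of gradient
evaluations at most
\[
C_l\,\frac{dL}\alpha\Big(m+\frac K{\sqrt\alpha}\Big)^{l}\Big(K+\log\frac1\eps\Big).
\]
\item[(ii)] If \eqref{WD} also holds, one can take $K=O(d\log 2d)$, and the
expected number is
\[
O\big(\alpha^{-1}d\,(d\log2d)^{l/a}\,(d\log2d+\log(1/\eps))\big).
\]
The implied constants depend only on $L,l,A,a,b$.
\item[(iii)] Without \eqref{WD}, a version of the sampler with a fixed budget
reaches KL accuracy $\eps$. Its number of evaluations is bounded on every run by a
polynomial in $d$, $L$, $m$, $1/\alpha$ and $\log(1/\eps)$ that depends only on
$l$.
\end{enumerate}
\end{corollary}

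\subsection{Longer steps and the dependence on the dimension}
The factor $d$ in Theorem~\ref{thm:main} pays for an exact backward step. It can
be reduced by taking longer steps and performing them approximately.

Call $Q(d,\delta)\ge1$ an \emph{admissible cost} if some algorithm has the
following property for all $\delta\in(0,1/4]$. Let $V\in C^2(\R^d)$ satisfy
$\frac13I\preceq\nabla^2V\preceq I$, and let a point with $|\nabla V|\le1/2$ be
given. The algorithm samples from the density proportional to $e^{-V}$, up to
total variation $\delta$, with at most $Q(d,\delta)$ evaluations of $\nabla V$ in
expectation. Two admissible costs are
\begin{equation}\label{eq:Q}
C\big(d+\log(d/\delta)\big)^{1/5}\log^{13/2}(d/\delta)
\qquad\text{and}\qquad C_\gamma(d+1/\delta)^\gamma\quad(\text{any }\gamma>0).
\end{equation}
The first is due to Chen, Chewi, Lu and Zhang \cite[Theorem~1.1]{CCLZ}. The second
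is due to Guo et al.\ \cite{Guo}, who build on \cite{OAI}. The next theorem does
not depend on either result.

\begin{theorem}\label{thm:dim}
Assume \eqref{PI}, \eqref{PLC} and $u\in C^2$. Let $\rho_0\le M\pi$ and
$\eps\in(0,1/2]$, and let
\[
\kappa\ge\frac{\avg\omega}\alpha,\qquad
\omega(x)=L(1+|x|)^l\log\big(eL(1+|x|)\big).
\]
For every admissible cost $Q$ there is a gradient-only sampler, started from
$\rho_0$, with total variation error at most $\eps$ and expected number of
evaluations at most
\[
C_l\,\kappa\,\log\frac M\eps\,\log\frac1\delta\;Q(d,\delta),\qquad
\delta=\Big(\frac{\eps}{C_l\,\kappa\log(M/\eps)}\Big)^2 .
\]
KL accuracy $\eps$ is reached at the same cost with $\eps$ replaced by
$(\alpha\eps/(2dLm))^{C_l}$.
\end{theorem}

Under \eqref{WD} and the initialization of Corollary~\ref{cor:poly},
Lemma~\ref{lem:tails} allows $\kappa=\tilde O(d^{l/a})/\alpha$. The first cost in
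\eqref{eq:Q} then gives KL accuracy $\eps$ with
\[
\alpha^{-1}d^{\,6/5+l/a}\operatorname{polylog}\big(d/(\alpha\eps)\big)
\]
evaluations in expectation. For comparison, \cite{LN} assumes $a=2$ and
$\max\{|h|,\|\nabla h\|\}=O(1+|x|^{2p})$, and obtains
$\tilde O(d^{3(p+1)/2}\eps^{-1/2})$ for fixed isoperimetric and regularity
constants. There we may take $l=2p$, and we obtain
$d^{6/5+p}\operatorname{polylog}(d/\eps)$.

For $M=O(1)$, the second cost in \eqref{eq:Q} gives
$C_{l,\gamma}\,\kappa(d\kappa/\eps)^\gamma$ evaluations for total variation
$\eps$, for every $\gamma>0$. The essentially linear dependence on $L/\alpha$ is
necessary already for $l=0$. Indeed, Zhou and Suzuki \cite{ZS} prove that
$\Omega(L/\alpha)$ queries are needed for $L$-smooth targets under LSI, at total
variation $1/10$ and with $M=4$, once $d\gtrsim\log^2(L/\alpha)$.

\section{Proof outline and technical ingredients}

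The proofs use neither a discretization error estimate nor a Lyapunov function.

\para{Reversibility}
Whether the backward step is performed depends only on $(s,y)$. Given this pair,
the old and the new position are exchangeable, so each scale is reversible on its
own. As a result the bound $\rho_t\le M\pi$ persists for all $t$. This replaces
the moment bounds for which dissipativity is used in \cite{LM}.

\para{One scale}
The Dirichlet form at scale $s$ measures how far $f(x)$ is from a function $G_s$
of the noisy point $y=x+\xi$. A bias--variance decomposition and the Cram\'er--Rao
inequality show that it controls both $f-g_s$ and $\nabla g_s$, where
$g_s=G_s*k_s$. This estimate is pointwise in $x$ and involves no derivative of
$u$.

\para{All scales}
We glue the functions $g_s$ with a partition of unity in $\log r$. Since $r$ is
$1$-Lipschitz, the cutoff at scale $s$ has gradient $O(1/s)$, which the rate
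$j_s\ge s^{-2}$ absorbs. We then apply \eqref{PI} once, to the glued function. No
Poincar\'e inequality is needed on the regions $Y_s$, which may be disconnected.

\para{The backward step}
For Theorem~\ref{thm:main}, compact support of the noise makes the Taylor
remainder of $u$ bounded, so rejection sampling is exact. For
Theorem~\ref{thm:dim}, the noise is a cut-off Gaussian whose variance is of the
order of the inverse local smoothness. The backward law is then very close to a
law of condition number three.

Appendix~\ref{app:A} treats the template. Appendices~\ref{app:B} and~\ref{app:C}
treat the two schemes.

\appendix

\section{Preliminary steps: analysis of the template}\label{app:A}

In this appendix we assume \eqref{PI}, \eqref{F} and $\int\Lambda\,d\pi<\infty$.
Condition \eqref{R} is not used. Run the iteration without stopping, and let $P$
be the transition kernel of $(\theta_n)$. Put $X_t=\theta_n$ for
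$\tau_n\le t<\tau_{n+1}$, and $P_tf(x)=\E_x[f(X_t);\,t<\sup_n\tau_n]$.

\subsection{Reversibility and the number of steps}

\begin{lemma}\label{lem:rev}
Let $\rho_0=f\pi$ with $0\le f\le M$. Then $\tau_n\to\infty$ almost surely, and
$\rho_t=(P_tf)\pi\le M\pi$. Moreover, for every measurable $F\ge0$,
\begin{equation}\label{eq:count}
\E\sum_{n:\,\tau_{n+1}\le T}F(\theta_n)
=\int_0^T\!\!\int F\Lambda\,d\rho_t\,dt\le T\avg{F\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
If $y\in Y_s$ and $k_s(y-x)>0$, then $|r(x)-r(y)|\le s$, so $s\in D(x)$. With
$p_s=\pi*k_s>0$, we also have
\begin{equation}\label{eq:bayes}
k_s(y-x)\,\pi(dx)=p_s(y)\,\mu_{s,y}(dx).
\end{equation}
Hence $\pi(dx)\Lambda(x)P(x,dx')$ is the sum of a measure on the diagonal and
\[
\sum_{s\in\mathcal S}j_s\int_{Y_s}p_s(y)\,\mu_{s,y}(dx)\,\mu_{s,y}(dx')\,dy .
\]
It is therefore symmetric in $(x,x')$, and the finite measure $\Lambda\pi$ is
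invariant for $P$.

Start the chain from the normalization of $\Lambda\pi$. The holding times
$Z_n=E_n/\Lambda(\theta_n)$ are then positive and identically distributed. By
Fatou's lemma, $\mathbb P(Z_n\to0)\le\mathbb P(Z_0\le c)$ for every $c>0$, so this
probability is zero. Thus $\tau_n\to\infty$ almost surely from $\pi$-almost every
starting point.

Now start from $\pi$. On the event $\{\tau_n\le t<\tau_{n+1}\}$, the law of
$(\theta_0,\dots,\theta_n)$ is
\[
\pi(dx_0)\prod_{i<n}\Lambda(x_i)P(x_i,dx_{i+1})
\int_{\substack{t_0+\dots+t_n=t\\ t_i\ge0}}
e^{-\sum_i\Lambda(x_i)t_i}\,dt_0\cdots dt_{n-1}.
\]
This measure is invariant under reversal of $(x_0,\dots,x_n)$. Summing over $n$
shows that $(X_0,X_t)$ is exchangeable. Hence $P_t$ is symmetric in $L^2(\pi)$,
and $\rho_t=(P_tf)\pi\le M\pi$.

Finally, given the past up to a time $\tau_n\le T$, the probability that
$\tau_{n+1}\le T$ is $\Lambda(\theta_n)$ times the conditional mean of
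$\min\{\tau_{n+1},T\}-\tau_n$. Multiplying by $F(\theta_n)$ and summing over $n$
gives \eqref{eq:count}.
\end{proof}

\subsection{The spectral gap}
For bounded measurable $f$, let $\Dir(f)=\int f\,(f-Pf)\,\Lambda\,d\pi$.

\begin{proposition}\label{prop:gap}
Every bounded measurable $f$ satisfies $\Dir(f)\ge\frac\alpha5\Var_\pi f$.
\end{proposition}

\begin{proof}
\emph{Step 1: the Dirichlet form.}
Let $G_s(y)=\int f\,d\mu_{s,y}$. By the first observation in the previous proof,
\[
\Lambda(x)(f-Pf)(x)
=\sum_{s\in\mathcal S}j_s\int_{Y_s}k_s(y-x)\big(f(x)-G_s(y)\big)\,dy .
\]
By \eqref{eq:bayes}, $\int k_s(y-x)(f(x)-G_s(y))\,\pi(dx)=0$ for every $y$.
Therefore
\[
\Dir(f)=\sum_{s\in\mathcal S}j_s\int\!\!\int_{Y_s}
k_s(y-x)\big(f(x)-G_s(y)\big)^2\,dy\,\pi(dx).
\]
All sums and integrals converge absolutely, since $\Lambda\in L^1(\pi)$.

\emph{Step 2: one scale.}
The function $g_s(x)=\int k_s(y-x)G_s(y)\,dy$ is $C^1$ and bounded by $\sup|f|$.
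As $\int\nabla k_s=0$,
\[
\nabla g_s(x)=-\int\nabla k_s(y-x)\big(G_s(y)-g_s(x)\big)\,dy .
\]
The gradient of $k_s$ vanishes where $k_s$ does. So the Cauchy--Schwarz inequality
and \eqref{F} give
\[
|\nabla g_s(x)|^2\le j_s\int k_s(y-x)\big(G_s(y)-g_s(x)\big)^2\,dy .
\]
By the bias--variance decomposition, for every $x$,
\begin{equation}\label{eq:CR}
j_s\int_{\R^d}k_s(y-x)\big(f(x)-G_s(y)\big)^2\,dy
\ge j_s\big(f(x)-g_s(x)\big)^2+|\nabla g_s(x)|^2 .
\end{equation}
Let $S(x)=\{s:4s<r(x)<16s\}\subset D(x)$. This set has one or two elements. Put
\[
I_0(x)=\sum_{s\in S(x)}j_s\big(f(x)-g_s(x)\big)^2,\qquad
I_1(x)=\sum_{s\in S(x)}|\nabla g_s(x)|^2 .
\]
If $s\in S(x)$, then $x+B_s\subset Y_s$. Step~1 and \eqref{eq:CR} thus yield
\begin{equation}\label{eq:I}
\int(I_0+I_1)\,d\pi\le\Dir(f).
\end{equation}

\emph{Step 3: gluing.}
Define
\[
w_s(x)=\Big(1-\Big|\log_2\frac{r(x)}{8s}\Big|\Big)_+,\qquad g=\sum_sw_sg_s .
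\]
The $w_s$ form a locally finite, locally Lipschitz partition of unity, and
$w_s(x)>0$ exactly when $s\in S(x)$. So $g$ is bounded and locally Lipschitz. By
convexity and $j_s\ge\alpha$, we have $(f-g)^2\le I_0/\alpha$.

For almost every $x$ we have $\sum_s\nabla w_s(x)=0$, and $\nabla w_s(x)=0$ for
$s\notin S(x)$. For $s\in S(x)$ we have
\[
|\nabla w_s(x)|\le\frac1{r(x)\log2}\le\frac1{2s}\le\frac{\sqrt{j_s}}2 .
\]
Consequently, almost everywhere,
\[
|\nabla g|=\Big|\sum_sw_s\nabla g_s+\sum_s(g_s-f)\nabla w_s\Big|
\le\sqrt{I_1}+\sqrt{I_0/2}\le\sqrt{\tfrac32(I_0+I_1)} .
\]
Applying \eqref{PI} to $g$ and using \eqref{eq:I}, we obtain
\[
\sqrt{\Var_\pi f}\le\|f-g\|_{L^2(\pi)}+\sqrt{\Var_\pi g}
\le\Big(1+\sqrt{3/2}\Big)\sqrt{\Dir(f)/\alpha}.
\]
The claim follows because $(1+\sqrt{3/2})^2<5$.
\end{proof}

\subsection{Convergence analysis}

\begin{proposition}\label{prop:decay}
If $\rho_0\le M\pi$, then
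$\chi^2_\pi(\rho_T)\le e^{-2\alpha T/5}\chi^2_\pi(\rho_0)\le Me^{-2\alpha T/5}$.
\end{proposition}

\begin{proof}
Write $\rho_0=f\pi$ with $0\le f\le M$, and let $f_t=P_tf$. Conditioning on
$\tau_1$ gives, for every $x$,
\[
f_t(x)=e^{-\Lambda(x)t}f(x)
+\int_0^t\Lambda(x)e^{-\Lambda(x)(t-t')}Pf_{t'}(x)\,dt' .
\]
Hence $t\mapsto f_t(x)$ is continuous, and then $C^1$, with
$\partial_tf_t=\Lambda(Pf_t-f_t)$. Since $|\partial_tf_t|\le M\Lambda\in L^1(\pi)$,
we may differentiate under the integral. As $\int f_t\,d\pi=1$,
Proposition~\ref{prop:gap} gives
\[
\frac d{dt}\Var_\pi f_t=-2\Dir(f_t)\le-\frac{2\alpha}5\Var_\pi f_t .
\]
Integrate, and note that $\Var_\pi f\le\int f^2\,d\pi\le M$.
\end{proof}

\section{Proofs for the unbiased scheme}\label{app:B}

\subsection{The backward step}

\begin{lemma}\label{lem:exact}
Under \eqref{R}, for $y\in Y_s$, the trials \textup{(a)--(b)} return an exact
sample of $\mu_{s,y}$. The number $N$ of gradient evaluations, including $h(y)$,
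satisfies $\E N\le3$ and $\E e^{cN}\le2$ for a universal $c>0$.
\end{lemma}

\begin{proof}
We have $|z|\le\sigma\sqrt d=s\le r(y)/3$. By \eqref{R}, the function
$W(t)=\langle h(y+tz)-h(y),z\rangle$ satisfies $|W|\le1/3$ on $[0,1]$. So each
factor in (b) lies in $[1/3,1]$.

By Fubini's theorem, for almost every $z$ we have $h(y+tz)=\nabla u(y+tz)$ for
almost every $t$. For such $z$,
\[
\int_0^1W(t)\,dt=u(y+z)-u(y)-\langle h(y),z\rangle .
\]
Since $\E t^J=e^{t-1}$, the acceptance probability given $z$ equals
$\exp(-\frac13-\int_0^1W)$, which is at least $e^{-2/3}>1/2$. The proposal density
is proportional to $k_s(z)e^{-\langle h(y),z\rangle}$. The accepted $z$ thus has
density proportional to $k_s(z)e^{-u(y+z)}$, as required.

The trials are independent, succeed with some probability $p>1/2$, and cost $J$
evaluations each. Wald's identity gives $\E N=1+1/p\le3$. Put
$\zeta=\E e^{cJ}-1$. Then $\E[e^{cJ};\text{accept}]\le p+\zeta$ and
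$\E[e^{cJ};\text{reject}]\le1-p+\zeta$. For small universal $c$, summing a
geometric series gives $\E e^{cN}\le e^c(p+\zeta)/(p-\zeta)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The density $k$ is $C^1$, and $\int_{-1}^1(k')^2/k=\int_{-1}^115t^2\,dt=10$. Under
the density \eqref{eq:noise}, the coordinates of $\nabla\log k_s$ are independent
and centered, with variance $10/\sigma^2=10d/s^2$. So \eqref{F} holds. Every
$s\in D(x)$ is at least $r(x)/18$, whence
\begin{equation}\label{eq:Lambda}
\Lambda\le4\alpha+Cd\,r^{-2}\in L^1(\pi).
\end{equation}
By Lemma~\ref{lem:exact}, ms-TPS implements the template exactly.
Proposition~\ref{prop:decay} and the inequality $H_\pi\le\chi^2_\pi$ give the
convergence bound. Each executed iteration has conditional mean cost at most
three, so \eqref{eq:count} bounds the expected cost by $3T\avg\Lambda$.

For the other distances, write $\rho_T=f\pi$, with $f\le M$ and
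$\Var_\pi f\le\eps$. The total variation bound is the Cauchy--Schwarz inequality.
The R\'enyi bound follows by integrating the Taylor estimate
\[
f^q\le1+q(f-1)+\tfrac12q(q-1)M^{q-2}(f-1)^2 .
\]
Let $\bar x$ be the mean of $\pi$. By truncation, \eqref{PI} applies to
polynomials. It gives $\int|x-\bar x|^2\,d\pi\le d/\alpha$ and
$\Var_\pi|x-\bar x|^2\le4d/\alpha^2$, so
$\int|x-\bar x|^4\,d\pi\le5d^2/\alpha^2$. A coupling that leaves the common mass
of $\rho_T$ and $\pi$ in place now yields
\[
W_2^2(\rho_T,\pi)\le2\int|x-\bar x|^2|f-1|\,d\pi
\le2\sqrt5\,\frac d\alpha\sqrt\eps.\qedhere
\]
\end{proof}

\subsection{Tails and initialization}
We use a standard consequence of \eqref{PI}: every $1$-Lipschitz $g$ is integrable
and satisfies $\int e^{\sqrt\alpha(g-\int g\,d\pi)}\,d\pi\le3$; see
\cite[Section~4.4]{BGL}.

\begin{lemma}\label{lem:tails}
Let $m\ge\int|x|\,d\pi$. We have $\pi(|x|>R(t))\le e^{-t}$ for all $t\ge0$, with
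\[
R(t)=m+\frac{t+\log3}{\sqrt\alpha}\ \text{ under \eqref{PI}},\qquad
R(t)=\Big(\frac{2a(b+d+t)}A\Big)^{1/a}\ \text{ under \eqref{WD}}.
\]
In either case, every nondecreasing $F\ge0$ satisfies
\[
\avg{F(|x|)}\le\int_0^\infty F\big(R(t+\log M)\big)e^{-t}\,dt .
\]
\end{lemma}

\begin{proof}
The first tail bound is Markov's inequality for $g(x)=|x|$. For the second, let
$c=2^{-1/a}$. By \eqref{WD}, for almost every $x$,
\[
u(x)-u(cx)=\int_c^1\langle h(tx),tx\rangle\frac{dt}t
\ge\frac{A|x|^a}{2a}-\frac ba\log2 .
\]
Exponentiating and changing variables gives
$\int e^{A|x|^a/(2a)}\,d\pi\le2^{(b+d)/a}\le e^{b+d}$, and Markov's inequality
applies again. Finally, $\nu\le M\pi$ implies $\nu(|x|>R(t+\log M))\le e^{-t}$.
Under $\nu$, the variable $|x|$ is thus stochastically dominated by $R(E+\log M)$,
with $E$ standard exponential.
\end{proof}

We record two further facts. Since $\pi(B_{2m})\ge1/2$, the density of $\pi$
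satisfies
\begin{equation}\label{eq:lower}
\pi(x)\ge\frac{\exp(\min_{B_{2m}}u-u(x))}{2\vol(B_{2m})}.
\end{equation}
Also, $t\log t-t+1$ is at most $1-t$ on $[0,1]$, and at most $(t-1)\log t$ on
$[1,\infty)$. Hence
\begin{equation}\label{eq:KLTV}
\nu\le M'\pi\quad\Longrightarrow\quad H_\pi(\nu)\le(1+\log M')\TV(\nu,\pi).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
By \eqref{eq:growth}, the suggested value of $\Delta$ is valid, and $u\le u(0)+1$
on the support of $\rho_0$. So \eqref{eq:lower} gives
$d\rho_0/d\pi\le2e^{1+\Delta}(2^{l+2}Lm)^d\le e^K$. Put $M=e^K$.

(i) Here $r^{-2}=L(2+2|x|)^l$. Lemma~\ref{lem:tails} gives
$\avg{r^{-2}}\le C_lL(m+K/\sqrt\alpha)^l$, and Theorem~\ref{thm:main} applies.

(ii) Lemma~\ref{lem:tails} allows $m=O(d^{1/a})$. By \eqref{WD}, $u$ is
nondecreasing along rays outside the ball of radius $R_*=(b/A)^{1/a}$. So we may
take $\Delta=L(1+R_*)^{l+2}$, and then $d\le K=O(d\log2d)$. Lemma~\ref{lem:tails}
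now gives $\avg{r^{-2}}=O(K^{l/a})$, and Theorem~\ref{thm:main} applies.

(iii) Take the suggested $\Delta$, and set $p=\eps/(2+2\log2M)$ and
$T=\frac5{2\alpha}\log(M/p^2)$. Then $\TV(\rho_T,\pi)\le p$. By
\eqref{eq:Lambda}, $\Lambda(x)\le\bar\Lambda(|x|)$ with
$\bar\Lambda(t)=C_ldL(1+t)^l$. With $R(\cdot)$ the first function in
Lemma~\ref{lem:tails}, put
\[
\Lambda_2=\Big(\int_0^\infty\bar\Lambda(R(t))^2e^{-t}\,dt\Big)^{1/2},\qquad
t_*=2\log\frac{3TM\Lambda_2}p,\qquad \Lambda_*=\bar\Lambda(R(t_*)).
\]
Then $\|\Lambda\|_{L^2(\pi)}\le\Lambda_2$. We exclude three events, each of
probability at most $p/3$.

The first is that some executed iteration starts outside $B_{R(t_*)}$. By
\eqref{eq:count} and the Cauchy--Schwarz inequality, its probability is at most
$TM\Lambda_2e^{-t_*/2}=p/3$.

The second is that $E_0+\dots+E_{n-1}\le\Lambda_*T$, where
$n=\lceil2\Lambda_*T+2\log(3/p)\rceil$. Its probability is at most
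$e^{\Lambda_*T}2^{-n}\le p/3$. Outside the first two events, fewer than $n$
iterations are executed.

The third is that the first $n$ iterations use more than $B=(n+\log(3/p))/c$
evaluations. By Lemma~\ref{lem:exact}, its probability is at most
$2^ne^{-cB}\le p/3$.

Now stop the run and return $\theta_0$ if it is about to exceed $B$ evaluations.
The output law $\nu$ satisfies $\nu\le\rho_T+\rho_0\le2M\pi$ and
$\TV(\nu,\pi)\le2p$. By \eqref{eq:KLTV}, $H_\pi(\nu)\le\eps$. The definitions
above show that $B$ is bounded by a polynomial in the stated parameters.
\end{proof}

\section{Proofs for the scheme with longer steps}\label{app:C}

We work under the hypotheses of Theorem~\ref{thm:dim}, with $\delta\le1/4$. Below,
$\Gamma$ is a sufficiently large constant depending only on $l$.

\subsection{Choice of the scales}
Use the template with
\[
r(x)=R_0+|x|,\qquad R_0=R_d\,\big(\log(1/\delta)\big)^{1/(l+2)},\qquad
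R_d=\max\{1,(d/L)^{1/(l+2)}\}.
\]
This $r$ need not satisfy \eqref{R}. Fix a smooth
$\varphi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on
$[1,\infty)$. Write $\varphi_s(z)=\varphi(|z|/s)$, and set
\[
\eta_s=\frac1{\Gamma Ls^l},\qquad
k_s(z)\propto\varphi_s(z)^2e^{-|z|^2/(2\eta_s)},\qquad j_s=\frac5{\eta_s}.
\]
Every $s\in\mathcal S$ satisfies $s\ge R_0/18\ge1/18$. Hence, for large $\Gamma$,
\begin{equation}\label{eq:wide}
\eta_s\le1,\qquad s^2/\eta_s\ge\Gamma\,18^{-l-2}\,d\log(1/\delta).
\end{equation}

\begin{lemma}\label{lem:scales}
These choices satisfy \eqref{F}, and
$\avg{\Lambda\log(eLr)}\le C_l\,\alpha\kappa\log(1/\delta)$.
\end{lemma}

\begin{proof}
The first part of \eqref{F} follows from \eqref{eq:wide} and $\alpha\le1$. Let
$Z\sim\mathcal N(0,\eta_sI)$. By \eqref{eq:wide} and Markov's inequality,
$\E\varphi_s(Z)^2\ge1/2$. For $|v|=1$ it follows that
\[
\int_{\{k_s>0\}}\frac{\langle\nabla k_s,v\rangle^2}{k_s}
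\le2\,\E\Big(2\langle\nabla\varphi_s(Z),v\rangle
-\varphi_s(Z)\frac{\langle Z,v\rangle}{\eta_s}\Big)^2
\le\frac{16\sup|\varphi'|^2}{s^2}+\frac4{\eta_s}\le j_s .
\]

Let $\Omega(t)=Lt^l\log(eLt)$ for $t\ge1$. This function is increasing, satisfies
$\Omega(ct)\le c^{l+1}\Omega(t)$ for $c\ge1$, and has
$\Omega(1+|x|)=\omega(x)$. We have $\Lambda\le C_lLr^l$ and
$r(x)\le2\max\{R_0,1+|x|\}$. Therefore
\[
\Lambda\log(eLr)\le C_l\big(\Omega(R_0)+\omega\big)
\le C_l\big(\log(1/\delta)\,\Omega(R_d)+\omega\big).
\]
It remains to prove $\Omega(R_d)\le C_l\int\omega\,d\pi$. For this it suffices
that $\pi(1+|x|\ge t)\ge1/2$, where $t=R_d/32$. This is trivial if $t\le1$. If
$t>1$, then by \eqref{eq:growth} the oscillation of $u$ on $B_{4t}$ is at most
$L(8t)^{l+2}\le d/16$. Comparing $B_t$ with $B_{4t}$ gives
$\pi(B_t)\le4^{-d}e^{d/16}\le1/2$.
\end{proof}

\subsection{Reduction of the backward step}

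\begin{lemma}\label{lem:reduce}
Let $s\in D(x)$ and $y\in Y_s$. One can sample $\mu_{s,y}$ up to total variation
$2\delta$ with at most $C_l\log(eLr(x))\,Q(d,\delta)$ evaluations of $h$ in
expectation.
\end{lemma}

\begin{proof}
Write $\eta=\eta_s$ and $u_y(z)=u(y+z)-u(y)-\langle h(y),z\rangle$. We have
$1+|y|\le r(y)\le17s$. So \eqref{PLC} gives, on $B_{2s}$,
\[
\|\nabla^2u_y\|\le L(38s)^l,\qquad |\nabla u_y|\le2sL(38s)^l .
\]
The map $\Phi(z)=\varphi_{2s}(z)z$ takes values in $B_{2s}$ and is the identity on
$B_s$. For unit $v$ it satisfies $|D\Phi\,v|\le C$ and $|D^2\Phi[v,v]|\le C/s$. By
the chain rule, $\|\nabla^2(u_y\circ\Phi)\|\le CL(38s)^l\le1/(2\eta)$ on $\R^d$.
Thus
\[
V(z)=u_y(\Phi(z))+\langle h(y),z\rangle+\frac{|z|^2}{2\eta}
\qquad\text{satisfies}\qquad
\frac1{2\eta}I\preceq\nabla^2V\preceq\frac3{2\eta}I .
\]
Once $h(y)$ is known, $\nabla V(z)$ costs one evaluation of $h$ and none of $u$.
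Let $\nu\propto e^{-V}$. Then $\mu_{s,y}$ is the translate by $y$ of the
normalization of $\varphi_s^2\nu$.

Since $\nabla V(0)=h(y)$, the minimizer $z_*$ of $V$ satisfies, by
\eqref{eq:growth},
\[
|z_*|\le2\eta|h(y)|\le2\cdot17^{l+1}s/\Gamma\le s/4 .
\]
Integration by parts gives $\int\langle\nabla V(z),z-z_*\rangle\,d\nu=d$, so
$\int|z-z_*|^2\,d\nu\le2\eta d$. Gaussian concentration for
$(2\eta)^{-1}$-strongly log-concave measures \cite[Sections~5.4 and~5.7]{BGL}
yields
\[
\nu\big(|z-z_*|>\sqrt{2\eta d}+t\big)\le e^{-t^2/(4\eta)} .
\]
Take $t=2\sqrt{\eta\log(1/\delta)}$. By \eqref{eq:wide},
$\sqrt{2\eta d}+t\le s/4$. Hence $\nu(|z|>s/2)\le\delta$, and
$\int\varphi_s^2\,d\nu\ge1-\delta$. Both $\nu$ and the normalization of
$\varphi_s^2\nu$ dominate $\varphi_s^2\nu$, so they are within total variation
$\delta$.

It remains to sample $\nu$ to accuracy $\delta$. The potential
$\tilde V(z)=V(\sqrt{2\eta/3}\,z)$ has Hessian between $I/3$ and $I$, and
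$|\nabla\tilde V(0)|\le L(17s)^{l+1}$. Each unit step of gradient descent
multiplies $|\nabla\tilde V|$ by at most $2/3$. As $s\le r(x)/2$, we reach
$|\nabla\tilde V|\le1/2$ within $C_l\log(eLr(x))$ steps. The algorithm with cost
$Q(d,\delta)$ now applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim}}
\emph{Total variation.}
Take $T=\frac5\alpha\log(M/\eps)$. By Lemma~\ref{lem:scales} and
Proposition~\ref{prop:decay}, the exact template has
$\chi^2_\pi(\rho_T)\le\eps^2$, hence $\TV(\rho_T,\pi)\le\eps/2$.

Define a reference process as follows. At each backward step, run the routine of
Lemma~\ref{lem:reduce}. Couple its output with an exact draw from $\mu_{s,y}$, so
that the two differ with conditional probability at most $2\delta$, and continue
from the exact draw. This process follows the exact template. By \eqref{eq:count}
and Lemmas~\ref{lem:scales} and~\ref{lem:reduce}, there is a number
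\[
N_0=C_l\,\kappa\log(M/\eps)\log(1/\delta)
\]
such that the expected number of iterations is at most $N_0$, and the expected
number of evaluations is at most $B_0=N_0Q(d,\delta)$.

The probability that some coupled pair differs is at most $2\delta N_0$. We have
$\delta\log(1/\delta)\le\sqrt\delta$ and $\kappa\ge1$. So the stated choice of
$\delta$, with a large enough constant, ensures $\delta\le1/4$ and
$2\delta N_0\le\eps/4$.

The actual sampler continues from the outputs of the routine. It stops and returns
$0$ if it is about to exceed $4B_0/\eps$ evaluations. It agrees with the reference
process unless a coupled pair differs or the reference process exceeds this
budget. By Markov's inequality, the latter has probability at most $\eps/4$. The
total variation error is therefore at most $\eps$. The expected cost is at most
$B_0+(4B_0/\eps)(\eps/4)=2B_0$.

\emph{KL divergence.}
Run this sampler with accuracy $\eps'$ in place of $\eps$. By \eqref{eq:growth}
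and Lemma~\ref{lem:tails},
\[
1+\int|h|\,d\pi\le G:=C_lL(m+\alpha^{-1/2})^{l+1}.
\]
Put $R'=m+\log(3/\eps')/\sqrt\alpha$ and $\sigma'=\eps'/G\le1$. Replace the output
by $0$ if it lies outside $B_{R'}$. Then add an independent uniform point of
$B_{\sigma'}$, and call the resulting law $\nu'$.

We have $\pi(|x|>R')\le\eps'$. Translating $\pi$ by $z$ changes it by at most
$|z|\int|h|\,d\pi$ in total variation. Hence $\TV(\nu',\pi)\le3\eps'$. The law
$\nu'$ is supported in $B_{R'+1}\subset B_{2R'}$ and has density at most
$1/\vol(B_{\sigma'})$. By \eqref{eq:lower} and \eqref{eq:growth},
$\nu'\le M'\pi$ with
\[
\log M'\le\log2+d\log(2m/\sigma')+C_lL(R')^{l+2}.
\]
Now \eqref{eq:KLTV} gives
$H_\pi(\nu')\le(2dLm/\alpha)^{C_l}\,\eps'\log^{l+2}(3/\eps')$. This is at most
$\eps$ when $\eps'$ is a sufficiently high power of $\alpha\eps/(2dLm)$, with an
exponent depending only on $l$.\qed

\begin{thebibliography}{99}\small

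\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BR} A.~Beskos and G.~O. Roberts. Exact simulation of diffusions.
\emph{Ann. Appl. Probab.} 15, 2005.

\bibitem{BH} N.~Bou-Rabee and M.~Hairer. Nonasymptotic mixing of the MALA
algorithm. \emph{IMA J. Numer. Anal.} 33, 2013.

\bibitem{BV} N.~Bou-Rabee and E.~Vanden-Eijnden. Continuous-time random walks for
the numerical solution of stochastic differential equations.
\emph{Mem. Amer. Math. Soc.} 256, 2018.

\bibitem{BDMS} N.~Brosse, A.~Durmus, \'E.~Moulines and S.~Sabanis. The tamed
unadjusted Langevin algorithm. \emph{Stochastic Process. Appl.} 129, 2019.

\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy
sampling for diffusion models and log-concave distributions.
arXiv:2602.01338, 2026.

\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. High-accuracy simulation
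of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.

\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for
a proximal algorithm for sampling. \emph{COLT}, 2022.

\bibitem{CELSZ} S.~Chewi, M.~A. Erdogdu, M.~B. Li, R.~Shen and M.~Zhang. Analysis
of Langevin Monte Carlo from Poincar\'e to log-Sobolev. arXiv:2112.12662, 2021.

\bibitem{FG} W.~Fang and M.~B. Giles. Adaptive Euler--Maruyama method for SDEs
with nonglobally Lipschitz drift. \emph{Ann. Appl. Probab.} 30, 2020.

\bibitem{Guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao and Y.~Chen.
Subpolynomial-query proximal sampling beyond log-concavity.
arXiv:2611.03442, 2026.

\bibitem{HMBE} Y.~He, A.~Mousavi-Hosseini, K.~Balasubramanian and M.~A. Erdogdu.
A separation in heavy-tailed sampling: Gaussian vs.\ stable oracles for proximal
samplers. \emph{NeurIPS}, 2024.

\bibitem{HJK11} M.~Hutzenthaler, A.~Jentzen and P.~E. Kloeden. Strong and weak
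divergence in finite time of Euler's method for stochastic differential equations
with non-globally Lipschitz continuous coefficients.
\emph{Proc. R. Soc. A} 467, 2011.

\bibitem{HJK12} M.~Hutzenthaler, A.~Jentzen and P.~E. Kloeden. Strong convergence
of an explicit numerical method for SDEs with nonglobally Lipschitz continuous
coefficients. \emph{Ann. Appl. Probab.} 22, 2012.

\bibitem{LST} Y.~T. Lee, R.~Shen and K.~Tian. Structured logconcave sampling with
a restricted Gaussian oracle. \emph{COLT}, 2021.

\bibitem{LZ} S.~Livingstone and G.~Zanella. The Barker proposal: combining
robustness and efficiency in gradient-based MCMC.
\emph{J. R. Stat. Soc. B} 84, 2022.

\bibitem{LMS} I.~Lytras, N.~Makras and S.~Sabanis. The tamed subgradient
unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283, 2026.

\bibitem{LM} I.~Lytras and P.~Mertikopoulos. Tamed Langevin sampling under weaker
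conditions. arXiv:2405.17693, 2024.

\bibitem{LN} I.~Lytras and A.~Ntousis. Error estimates for tamed Euler and
randomized Euler schemes for SDEs with locally Lipschitz drift with applications
to non-logconcave sampling and optimization. arXiv:2605.24937, 2026.

\bibitem{LS} I.~Lytras and S.~Sabanis. Taming under isoperimetry.
\emph{Stochastic Process. Appl.} 188, 104684, 2025.

\bibitem{LSZ} I.~Lytras, S.~Sabanis and Y.~Zhang. kTULA: A Langevin sampling
algorithm with improved KL bounds under super-linear log-gradients.
arXiv:2506.04878, 2025.

\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned
log-concave sampling. Preprint, github.com/openai/math, 2026.

\bibitem{Power} S.~Power. Robustness of random-walk Metropolis for steep
potentials. arXiv:2608.20279, 2026.

\bibitem{VW} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted
Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.

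\bibitem{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under
strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

\bibitem{Transfer} \emph{A direct approach to transferring Poincar\'e inequalities
from diffusions to Markov chains}. Preprint, arXiv:2612.42881.

\end{thebibliography}
\end{document}
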